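\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\X}{\mathcal X}
\newcommand{\lo}{\underline\mu}
\newcommand{\up}{\overline\mu}
\newcommand{\ind}[1]{\bm 1_{\{#1\}}}
\newcommand{\pto}{\stackrel{p}{\to}}

\title{A short proof of uniform consistency for\\ time series quantile regression forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Shiraishi, Nakamura and Shibuki (2022) states that quantile regression forests with a fixed leaf size are uniformly consistent for nonlinear autoregressions. We give a short proof based on Hoeffding's inequality and coin tossing. One hypothesis has to be corrected. The original statement allows the noise density to have zeros and poles, and we show that either can make the estimator inconsistent. We therefore assume that the density is bounded, and bounded away from zero on compact sets. The estimator and the conclusion are unchanged, and the other hypotheses are kept, weakened or removed.
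\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) describes how the distribution of a response, including its tails, depends on covariates. Meinshausen (2006) estimated conditional quantiles with the weights produced by the random forests of Breiman (2001). Athey et al.\ (2019) developed this approach for the honest, subsampled trees of Wager and Athey (2018).

Many consistency proofs for forests let the number of observations per leaf grow, so that a single tree already averages out the noise. For time series, this is the setting of the pointwise result of Davis and Nielsen (2020) and the uniform result of Zhang et al.\ (2025). For independent data, it is the setting of the elementary proofs of Bladt and Lemvig (2026). With a fixed leaf size, the noise can cancel only across trees, and without subsampling it need not cancel at all (Chetverikov et al., 2026).

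Shiraishi, Nakamura and Shibuki (2022), abbreviated SNS below, treat a fixed leaf size for nonlinear autoregressions. Their Theorem 1 asserts uniform consistency on compact sets. Their argument, the only one we know of for this statement, has four parts: a moment bound for the largest leaf after a change of variables, a combinatorial covariance calculation, a bracketing argument, and a consistency theorem for $Z$-estimators.

Our proof needs none of these. By Jensen's inequality it is enough to study about $(\log T)^{p+2}$ trees grown on disjoint subsamples, where $T$ is the length of the series and $p$ its order. Together these trees see very little of the series. Nearly every sampled time is followed by a long unobserved gap, during which the series forgets its past. The noise at such times is independent of all the trees at once, so Hoeffding's inequality applies. The remaining times receive negligible weight.

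We do not prove the statement under the noise condition printed in SNS, because it is false under that condition (Proposition \ref{prop}). Theorem \ref{thm1} is the corrected statement. The balance condition on the splits must also be relaxed before any forest can satisfy it (Remark \ref{rem2}).

The ingredients are classical. The reduction to disjoint subsamples is from Hoeffding (1963, Section 5), and the coin tossing is the splitting construction of Athreya and Ney (1978) and Nummelin (1978). Working with distribution functions and counting the splits along each coordinate follow Meinshausen (2006) and Wager and Athey (2018). Lemma \ref{lem3} adapts the count of potential nearest neighbours in Lin and Jeon (2006) and Biau and Devroye (2010). Discretization is used to obtain uniform bounds for forests by Wager and Walther (2015) and Qiu et al.\ (2026), among others. Our contribution is the way these ideas are combined for dependent data, together with the counterexamples.

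Section 2 gives the model, the estimator and the results, and Section 3 concludes. The proofs are in the appendix.

\section{Theoretical Results}

Fix $p\ge1$ and consider the process
\begin{equation}
Y_t=g(X_t)+\varepsilon_t,\qquad X_t=(Y_{t-1},\ldots,Y_{t-p}),\qquad t\ge1 .
\end{equation}
The $\varepsilon_t$ are i.i.d.\ with distribution function $F$ and $\E|\varepsilon_1|<\infty$. They are independent of $X_1$, whose law is arbitrary.

\begin{assumption}\leavevmode
\begin{itemize}
\item[(A-1)] $F$ has a density $f$ that is bounded, and bounded away from zero on every compact interval.
\item[(A-2)] $g$ is Lipschitz and $M:=\sup|g|<\infty$.
\end{itemize}
\end{assumption}

\begin{remark}
In place of (A-1), SNS require centred noise satisfying
\begin{equation}\label{sns}
f>0\ \text{a.e.},\qquad \E|\varepsilon_1|^r\le r!\,c^{r-2}\ \ (r\ge3),\qquad \sup_y\frac{F(y+z)}{F(y)}<\infty\ \ (z>0)
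\end{equation}
for some $c>0$. We need neither of the last two conditions. Both noise laws in their simulations, normal and Laplace, satisfy (A-1). The normal law violates the last condition in \eqref{sns}.
\end{remark}

Fix $\tau\in(0,1)$ and a compact set $\X\subset\R^p$, and write $\|\cdot\|_\X$ for the supremum norm on $\X$. The target is the conditional quantile $q_0(x)=g(x)+F^{-1}(\tau)$, and the data are $\mathcal D_T=\{(X_t,Y_t)\}_{t=1}^T$.

\subsection{Double-sample trees and forest weights}

\begin{definition}
(Double-sample tree) Let $\mathcal A_s$ be the set of pairs $A=(A^\I,A^\J)$ of disjoint subsets of $\{1,\ldots,T\}$ of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. The corresponding $X_t$ are called $\I$-points and $\J$-points. The tree grown on $A$ partitions $\R^p$ by recursive splits of the form $\{x_j\le\zeta\}$, $\{x_j>\zeta\}$, where $\zeta$ is a coordinate of an observed $X_t$. It may be any measurable function of
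\[
\{X_t\}_{t\in A^\I},\qquad \{(X_t,Y_t)\}_{t\in A^\J},\qquad \xi_A .
\]
The random inputs $\xi_A$ are independent of one another and of the data.
\end{definition}

The splitting criterion is thus arbitrary, and in particular may be the one used by SNS. They denote the random input by a single symbol $\xi$. As is standard, we take it to be drawn afresh for each tree.

\begin{assumption}
There are constants $\omega\in(0,1/2)$, $\pi>0$, $k\in\mathbb N$ and $\beta\in(0,1)$ for which the following hold.
\begin{itemize}
\item[(A-3)] Call a tree regular if each split of a node with at least $\sqrt s$ $\J$-points sends at least a fraction $\omega$ of them to each child. The tree grown on a uniformly drawn $A$ is regular with probability tending to one. Alternatively, the same holds with $\I$ in place of $\J$.
\item[(A-4)] Given the data, the splits above a node, and the fact that the node is split, each of the $p$ directions has probability at least $\pi$.
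\item[(A-5)] Every leaf contains at least $k$ and at most $2k-1$ $\I$-points.
\item[(A-6)] $s=\lfloor T^\beta\rfloor$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem2}
These conditions follow from (A-3)--(A-6) of SNS. Their lower bound on $\beta$ and their condition (A-7) are not needed.

SNS require balance of the $\J$-points at every split of every tree. Taken literally, this conflicts with (A-5) for large $T$. Indeed, some $A$ has all its $\I$-points in $[0,1]^p$ and all its $\J$-points in $[2,3]^p$, and a split that divides the $\J$-points then leaves one child without $\I$-points. Our version can be satisfied. For example, in the absence of ties, split at the median of the $\I$-points in a random direction until fewer than $2k$ remain. Balance of the $\I$-points is the convention of Wager and Athey (2018).
\end{remark}

\begin{definition}
(Forest weights) Let $L_A(x)$ be the leaf containing $x$, and $\sharp L_A(x)$ its number of $\I$-points. Put
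\[
\alpha_{A,t}(x)=\frac{\ind{t\in A^\I,\ X_t\in L_A(x)}}{\sharp L_A(x)},\qquad
\alpha_t(x)=\frac1{|\mathcal A_s|}\sum_{A\in\mathcal A_s}\alpha_{A,t}(x).
\]
\end{definition}

\subsection{The quantile estimator and its consistency}

\begin{definition}
(Quantile estimator) Put
\[
\hat F(y|x)=\sum_{t=1}^T\alpha_t(x)\ind{Y_t\le y},\qquad
\hat q_T(x)=\inf\{y:\hat F(y|x)\ge\tau\}.
\]
\end{definition}

Since the weights sum to one, this is the estimator in Definition 5 of SNS.

\begin{theorem}\label{thm1}
Under (A-1)--(A-6), $\|\hat q_T-q_0\|_\X\pto0$ as $T\to\infty$.
\end{theorem}

In practice one averages over $B$ independent uniform draws from $\mathcal A_s$. Denote the resulting estimators by $\hat F^B$ and $\hat q_T^B$.

\begin{theorem}\label{thm2}
Under (A-1)--(A-6), if $B/\log T\to\infty$, then $\|\hat q_T^B-q_0\|_\X\pto0$.
\end{theorem}

SNS state this secondary result for every $B\to\infty$. We make no claim for slower growth of $B$.

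The last result shows that neither bound in (A-1) can be omitted, whatever the splitting criterion. It is not used in the proofs of the theorems.

\begin{proposition}\label{prop}
Let $p=2$ and fix $\tau,\omega,\pi$. There are two stationary models with centred noise, satisfying \eqref{sns} and (A-2), in which respectively
\begin{itemize}
\item[(i)] $f$ is bounded and continuous and vanishes at one point only;
\item[(ii)] $f$ is bounded away from zero on compact intervals and has one pole.
\end{itemize}
Each model has a point $x$ at which every forest satisfying (A-3)--(A-6) obeys
\[
\liminf_{T\to\infty}\PP\big(\hat q_T(x)\le q_0(x)-1\big)\ge\tfrac12 .
\]
\end{proposition}

Condition (A-7) of SNS holds in these examples as well. The $Y_t$ are almost surely distinct, so $|\hat F(\hat q_T(x)|x)-\tau|\le\max_t\alpha_t(x)$ for all $x$.

\section{Summary and Future Work}

Uniform consistency with a fixed leaf size follows from three facts about a small forest on disjoint subsamples. Most leaves at a given point are small, most of the weight falls on times followed by a long gap, and the noise at those times is independent of the trees. Positivity of the noise density almost everywhere does not guarantee the first fact. We have not addressed rates of convergence, asymptotic normality, or unbounded $g$.

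\appendix
\section{Proofs}

The positive constants $c,C$ may change from line to line. They depend only on the model, on $\X$ and on the constants in Assumption 2. Throughout, $T$ is large. Rectangles are products of possibly unbounded intervals, and $N_S(R)=|\{t\in S:X_t\in R\}|$.

We use the inequality of Hoeffding (1963, Theorem 2) in the following form. If $Z_i\in[0,1]$ are independent, $0\le w_i\le1/m$ and $\sum_iw_i\le1$, then
\begin{equation}\label{hoef}
\PP\Big(\Big|\sum_iw_i(Z_i-\E Z_i)\Big|>\epsilon\Big)\le2e^{-2m\epsilon^2}.
\end{equation}
The observed coordinates cut $\R^p$ into at most $(T+p)^p$ \emph{cells}, and all points of a cell follow the same path in every tree. This is how suprema over $x$ will be reduced to union bounds.

\subsection{Consistency}

For an interval $I$, let $\lo(I)$ and $\up(I)$ be the infimum and supremum of $\PP(a+\varepsilon_1\in I)$ over $|a|\le M$. For a rectangle, take the product over its sides. By (A-1), every interval $I$ containing a coordinate of a point of $\X$ satisfies
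\begin{equation}\label{len}
c\min\{|I|,1\}\le\lo(I)\le\up(I)\le C\min\{|I|,1\}.
\end{equation}

\begin{lemma}\label{lem1}
For each nonrandom $S\subset\{1,\ldots,T\}$, with probability at least $1-CT^{-2}$, all rectangles $R$ satisfy
\begin{equation}\label{count}
\tfrac12|S|\,\lo(R)-C\log T\le N_S(R)\le2|S|\,\up(R)+C\log T .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem1}]
Fix $R$ and let $Z_t=\ind{X_t\in R}$. Reveal the coordinates of $X_t$ one at a time. This shows that, for $t>p$, the conditional mean of $Z_t$ given $X_1,\ldots,X_{t-p}$ lies in $[\lo(R),\up(R)]$. The conditional means of $e^{Z_t}$ and $e^{-Z_t}$ are therefore at most $e^{2\up(R)}$ and $e^{-\lo(R)/2}$.

Discard the indices $t\le p$ and divide the rest of $S$ into residue classes modulo $p$. For each class $S'$, successive conditioning and Markov's inequality give
\[
\PP\big(N_{S'}(R)>2|S'|\up(R)+z\big)\le e^{-z},\qquad
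\PP\big(N_{S'}(R)<\tfrac12|S'|\lo(R)-z\big)\le e^{-z}.
\]
Take $z=(4p+2)\log T$ and sum over the classes. This proves \eqref{count} simultaneously for the $O(T^{4p})$ rectangles with endpoints in $\{i/T:|i|\le T^2\}\cup\{\pm\infty\}$.

Each interval between consecutive grid points has $\up\le C/T$, since $f$ is bounded and $\E|\varepsilon_1|<\infty$. Rounding an arbitrary rectangle inwards or outwards to the grid thus changes $|S|\lo$ and $|S|\up$ by at most $C$.
\end{proof}

We now introduce the small forest. Let $m=\lceil(\log T)^{p+2}\rceil$. Draw $ms$ indices without replacement, independently of the data and the $\xi_A$, and deal them into disjoint pairs $A_1,\ldots,A_m\in\mathcal A_s$. Each $A_b$ is uniform on $\mathcal A_s$. Hence the weights $w_t(x)=m^{-1}\sum_b\alpha_{A_b,t}(x)$ satisfy
\begin{equation}\label{w}
0\le w_t(x)\le\frac1m,\qquad \sum_tw_t(x)=1,\qquad \E\big[w_t(x)\,\big|\,\mathcal D_T,(\xi_A)_A\big]=\alpha_t(x).
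\end{equation}

Call a drawn index $t$ \emph{crowded} if one of $t+1,\ldots,t+m$ is also drawn, and let $W$ be the set of crowded indices. Then $\E|W|\le ms\cdot m\cdot ms/T=o(s)$. Let $\Omega_T$ be the event that $|W|\le s$ and that \eqref{count} holds for $W$ and for all the sets $A_b^\I,A_b^\J$. Applying Lemma \ref{lem1} conditionally on the draw gives $\PP(\Omega_T)\to1$. On $\Omega_T$, (A-5), \eqref{count} and \eqref{len} give
\begin{equation}\label{leaf}
\up(L_{A_b}(x))\le C\,\lo(L_{A_b}(x))\le\frac{C\log T}{s}\qquad\text{for all $b\le m$ and $x\in\X$.}
\end{equation}

The largest leaf of a tree with random directions need not shrink; see Bladt and Lemvig (2026, Proposition 2.23) for centred trees. We need only that most leaves at each point are small.

\begin{lemma}\label{lem2}
For $\delta\in(0,1)$, let $V_\delta(x)$ be the fraction of the $m$ trees whose leaf at $x$ has a side longer than $\delta$. Then $\|V_\delta\|_\X\pto0$.
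\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem2}]
Fix an integer $D$ and work on $\Omega_T$. Consider a regular tree, and let $S$ be the half of its subsample that appears in (A-3). By induction, every node $R$ of depth at most $D$ has $N_S(R)\ge\omega^D|S|\ge\sqrt s$. For these nodes the logarithms in \eqref{count} can be absorbed:
\[
\tfrac14|S|\,\lo(R)\le N_S(R)\le4|S|\,\up(R).
\]
In particular $\up(R)\ge\omega^D/4$. By \eqref{leaf}, the path to any $x\in\X$ therefore has at least $D$ splits.

Suppose one of its first $D$ splits cuts a side $I$ of a node $R$, with $|I|>\delta$. Let $R'$ be the child not containing $x$, and $I'\subset I$ its side. Regularity gives $\up(R')\ge\omega\lo(R)/16$. Cancelling the other $p-1$ sides by \eqref{len}, we obtain $\up(I')\ge c\delta$, with $c$ independent of $D$. Hence $I'$ has length at least $c\delta/\sup f$, and it meets a fixed compact interval depending on $\delta$.

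The intervals $I'$ removed along one coordinate are disjoint, so their number is at most some $n_\delta$ that does not depend on $D$. Consequently, if every direction occurs more than $n_\delta$ times among the first $D$ splits, all sides of the leaf are at most $\delta$.

Let $Z_b(x)$ be the indicator that the path to $x$ in tree $b$ has at least $D$ splits and that some direction occurs at most $n_\delta$ times among the first $D$. Given the data and the draw, $Z_1(x),\ldots,Z_m(x)$ are independent. By (A-4), their means are at most $p\,\PP(\mathrm{Binom}(D,\pi)\le n_\delta)$, which is below any given $\epsilon>0$ for a suitable $D$. By \eqref{hoef} and a union bound over cells,
\[
\PP\Big(\sup_x\frac1m\sum_bZ_b(x)>2\epsilon\Big)\le2(T+p)^pe^{-2m\epsilon^2}\to0 .
\]
Finally, the expected fraction of irregular trees tends to zero by (A-3).
\end{proof}

\begin{lemma}\label{lem3}
On $\Omega_T$, we have $\|\sum_{t\in W}w_t\|_\X\le C/\log T$.
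\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem3}]
Fix $x\in\X$. Consider the $O((\log T)^p)$ rectangles centred at $x$ whose half-widths belong to $\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}\cup\{\infty\}$. Given a leaf $L=L_{A_b}(x)$, choose each half-width to be the least such value that is at least the corresponding side length of $L$. The resulting rectangle $R$ contains $L$. By \eqref{len} and \eqref{leaf},
\[
\up(R)\le C\big(\up(L)+1/T\big)\le C(\log T)/s .
\]
Since $|W|\le s$, \eqref{count} gives $N_W(R)\le C\log T$. The $m$ leaves at $x$ therefore contain at most $C(\log T)^{p+1}$ crowded points altogether, and each has weight at most $1/m$.
\end{proof}

\begin{lemma}\label{lem4}
For every $v\in\R$, $\|\sum_tw_t\ind{\varepsilon_t\le v}-F(v)\|_\X\pto0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem4}]
Condition on the draw, and call $t$ \emph{free} if it belongs to some $A_b^\I$ and is not crowded. By Lemma \ref{lem3}, it suffices to bound
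\[
H(x)=\sum_{t\ \mathrm{free}}w_t(x)\big(\ind{\varepsilon_t\le v}-F(v)\big).
\]

By (A-1), there is $\theta\in(0,1)$ with $f(y-a)\ge\theta$ for all $y\in[0,1]$ and $|a|\le M$. Generate the series as follows. At a free time, set $Y_t=g(X_t)+\varepsilon_t$. At any other time, take a fresh uniform variable $U_t$ on $[0,1]$ and toss a fresh coin with success probability $\theta$. On success, set $Y_t=U_t$. On failure, let $Y_t$ be the $U_t$-quantile of the density
\[
y\mapsto\frac{f(y-g(X_t))-\theta\ind{0\le y\le1}}{1-\theta}.
\]
The series has the correct law. After $p$ consecutive successes, its state consists of $p$ of the uniform variables and does not depend on earlier values.

Let $\mathcal G$ be the $\sigma$-field generated by $X_1$, the coins, the $U_t$ and the $\xi_A$. Let $E\in\mathcal G$ be the event that, for every free $t$, there are $p$ consecutive successes among the times $t+1,\ldots,t+m$. None of those times is drawn, so each has a coin, and
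\[
\PP(E^c)\le T(1-\theta^p)^{\lfloor m/p\rfloor}\to0 .
\]
On $E$, the effect of each free $\varepsilon_t$ on the state is erased by the next drawn time. Thus $X_t$ for all drawn $t$, and $Y_t$ for all $t\in\bigcup_bA_b^\J$, are determined by $\mathcal G$. So are all $m$ trees and all the weights.

Given $\mathcal G$, the free $\varepsilon_t$ are i.i.d.\ with law $F$. As $x$ varies, there are at most $(T+p)^p$ different weight vectors. Hence \eqref{hoef} gives
\[
\PP(\|H\|_\X>\epsilon)\le\PP(E^c)+2(T+p)^pe^{-2m\epsilon^2}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\kappa$ be a Lipschitz constant of $g$ for the maximum norm. Outside a set of indices of total weight at most $V_\delta(x)$, we have $|g(X_t)-g(x)|\le\kappa\delta$. Therefore
\[
\sum_tw_t(x)\ind{\varepsilon_t\le v-\kappa\delta}-V_\delta(x)
\le\sum_tw_t(x)\ind{Y_t\le g(x)+v}
\le\sum_tw_t(x)\ind{\varepsilon_t\le v+\kappa\delta}+V_\delta(x).
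\]
Apply Lemmas \ref{lem2} and \ref{lem4}, and then let $\delta\downarrow0$. The middle sum converges to $F(v)$ in probability, uniformly on $\X$. By \eqref{w}, Jensen's inequality and bounded convergence,
\begin{equation}\label{cdf}
\E\sup_{x\in\X}\big|\hat F(g(x)+v|x)-F(v)\big|
\le\E\sup_{x\in\X}\Big|\sum_tw_t(x)\ind{Y_t\le g(x)+v}-F(v)\Big|\to0 .
\end{equation}
Take $v=F^{-1}(\tau)\pm\epsilon$. Since $F$ is continuous and strictly increasing, with probability tending to one
\[
\hat F(q_0(x)-\epsilon|x)<\tau<\hat F(q_0(x)+\epsilon|x)\qquad\text{for all }x\in\X .
\]
On this event, $\|\hat q_T-q_0\|_\X\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Given the data and the $\xi_A$, the estimate $\hat F^B(y|x)$ is an average of $B$ independent variables in $[0,1]$ with mean $\hat F(y|x)$. It depends on $(x,y)$ only through the cell of $x$ and the position of $y$ among $Y_1,\ldots,Y_T$. By \eqref{hoef},
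\[
\PP\Big(\sup_{x,y}|\hat F^B(y|x)-\hat F(y|x)|>\epsilon\Big)\le2(T+p)^{p+1}e^{-2B\epsilon^2}\to0 .
\]
Combine this with \eqref{cdf} and conclude as before.
\end{proof}

\subsection{Counterexamples}

In both examples, the leaf at $x$ becomes thin in the first coordinate before it can shrink in the second. The part of the thin strip near $x$ holds no observations, so the tree uses distant ones.

\begin{proof}[Proof of Proposition \ref{prop}]
Put $\epsilon=(1-\tau)/4$ and $\rho=1-\omega/(4e^4)$, and choose $n\ge2$ with $\rho^{n\pi/2}\le\omega^{10}$. Let
\[
f(y)=\frac{|y|^{a-1}e^{-|y|}}{2\Gamma(a)},\qquad \chi(z)=\min\{\max\{z,0\},1\}.
\]
This symmetric density satisfies \eqref{sns}. Indeed, $\E|\varepsilon_1|^r=\Gamma(a+r)/\Gamma(a)\le r!\max\{a,1\}^r$, and $F(y+z)/F(y)\to e^z$ as $y\to-\infty$. The two models are
\[
\begin{array}{llll}
\text{(i)}&a=n+1,& g(y_1,y_2)=\chi(y_1+K)\{1+h\chi(-K-y_2)\},& g_0=1;\\[2pt]
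\text{(ii)}&a=1/n,& g(y_1,y_2)=h\chi(-K-\min\{y_1,y_2\}),& g_0=0.
\end{array}
\]
Here $h\ge2$ is so large that $v=F^{-1}(\tau)+h-1$ has $F(v)\ge1-\epsilon$, and $K\ge2$ is chosen in Step 2. Let $x=(0,-K-1)$. In both models $g=g_0$ on $[-1,1]\times[-K,\infty)$, whereas $g(x)=g_0+h$. Thus $q_0(x)-1=g_0+v$.

Since $0\le g\le h+1$, the coin tossing of Lemma \ref{lem4} works with $[h+2,h+3]$ in place of $[0,1]$. In particular, the two-step transition law dominates a fixed nonzero measure. By Doeblin's theorem (Meyn and Tweedie, 2009, Theorem 16.2.4), the chain converges in total variation to a stationary law $\mu$, geometrically and uniformly in the starting point. Start it from $\mu$. Summing covariances gives, for nonrandom $S$,
\begin{equation}\label{var}
\mathrm{Var}\,N_S(R)\le C|S|\mu(R).
\end{equation}

\emph{Step 1: the law on a strip.} Let $\lambda$ be the law of $g_0+\varepsilon_1$ and let $G=g(X_{t-1})$, so that $X_t=(G+\varepsilon_{t-1},Y_{t-2})$. We claim that for each interval $I\ni0$ of length $\ell>0$ there is an event $Q\supset\{Y_{t-2}<-K\}$, determined by $X_{t-1}$, such that
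\begin{itemize}
\item[(a)] $\PP(Q,\ Y_{t-1}\in I)\le\eta_K\lambda(I)^n$, where $\eta_K$ does not depend on $I$ and tends to $0$ as $K\to\infty$;
\item[(b)] off $Q$, the ratio $f(y-G)/f(y-g_0)$ varies by a factor of at most $e^4$ over $y\in I$.
\end{itemize}

In model (i), $\lambda(I)\ge c_n\min\{\ell,1\}$ and $\PP(G\ne1)\le2F(1-K)$. If $(n+1)\ell>1$, the choice $Q=\{G\ne1\}$ therefore works. Otherwise take $Q=\{G<(n+1)\ell\}\subset\{G\ne1\}$. On $Q$ we have $f(y-G)\le C_n\ell^n$ for $y\in I$, which gives (a). Off $Q$, both $|y-G|$ and $|y-1|$ are at least $n\ell$ on $I$. The logarithms of $f(y-G)$ and $f(y-1)$ then have derivatives bounded by $2/\ell$ in absolute value, which gives (b).

In model (ii), take $Q=\{G>0\}$. Then (b) is trivial and $\PP(Q)\le2F(-K)$. The density of $Y_t$ is at most $f(K)$ below $-K$, so $G$ has density at most $2f(K)/h\le f(K)$ on $(0,h)$. Allowing for the atom of $G$ at $h$, the measure $\PP(Q,\ Y_{t-1}\in\cdot\,)$ has density at most $f(K)+2F(-K)f(1)$ on $[-1,1]$. Now (a) follows from $\lambda(I)^n\ge c_n\min\{\ell,1\}$.

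Put $\nu_I(J)=\PP(Q^c,\ X_t\in I\times J)\le\mu(I\times J)$. Conditioning on $X_{t-1}$ gives, for intervals $I'\subset I$ and $J$,
\begin{equation}\label{strip}
e^{-4}\frac{\lambda(I')}{\lambda(I)}\nu_I(J)\le\mu(I'\times J)\le e^4\frac{\lambda(I')}{\lambda(I)}\nu_I(J)+\eta_K\lambda(I)^n .
\end{equation}

\emph{Step 2: the leaf is thin.} Consider one tree, grown on a uniformly drawn $A$. For either half $S$ of $A$,
\[
\sup_R\big|N_S(R)/|S|-\mu(R)\big|=O_p(s^{-1/8}).
\]
To see this, take $r=\lceil s^{1/8}\rceil$ and the $O(r^4)$ rectangles whose endpoints are marginal quantiles of orders $i/r$. By \eqref{var} and Chebyshev's inequality, all of them have deviation at most $1/r$, except with probability $O(r^6/s)$. Rounding to this grid costs $O(1/r)$.

Let $D$ be the largest integer with $\omega^D\ge s^{-1/9}$. In a regular tree, a node of depth $d\le D$ holds at least a fraction $\omega^d$ of the half in (A-3), and this dominates $s^{-1/8}$. Hence, with probability tending to one, the path to $x$ reaches depth $D$ by (A-5), and its nodes $R_d=I_d\times J_d$ satisfy
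\[
\mu(R_d)\ge\omega^d/2,\qquad \mu(R')\ge\omega\mu(R_d)/2\quad\text{for both children $R'$ of $R_d$}\qquad(d<D).
\]

Let $c_d$ count the splits in direction $1$ among the first $d$. By (A-4) and the strong law of large numbers, there is $d_0=d_0(\pi,\epsilon)$ such that $c_d\ge\pi d/2-d_0$ along the whole path with probability at least $1-\epsilon$. Choose $K$ with $\eta_K\rho^{-nd_0}\le\omega/8$.

On these events we show by induction that $\lambda(I_d)\le\rho^{c_d}$ for $d\le D$. The bound at a depth $d<D$ implies
\[
\eta_K\lambda(I_d)^n\le\omega^{10d+1}/8\le\omega\mu(R_d)/4 .
\]
If the next split removes $I'$ from $I_d$, then \eqref{strip} gives $\lambda(I')/\lambda(I_d)\ge\omega/(4e^4)=1-\rho$. This completes the induction.

It follows that $\lambda(I_D)^n\le\rho^{-nd_0}\omega^{10D}=O(s^{-10/9})$. So, with probability at least $1-\epsilon-o(1)$, the leaf lies in a nonrandom strip $I^*\times\R$, where $0\in I^*\subset[-1,1]$ and $\lambda(I^*)^n=O(s^{-10/9})$. By (a), with probability tending to one no sampled point lies in $I^*\times(-\infty,-K)$. Every sampled point in the leaf then has $g(X_t)=g_0$.

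\emph{Step 3: the leaf has no crowded point.} Define crowded and free as before, with only the indices of $A$ counted as drawn. Measure the two coordinates of the strip by the atomless measures $\lambda/\lambda(I^*)$ and $\nu_{I^*}$. On each side of each coordinate $x_j$, mark a point at mass $2^{-i}$ from $x_j$, for those $0\le i\le\lceil\log_2s\rceil$ for which one exists. Mark also $x_j$ and the ends of its range.

The marks define $O((\log s)^4)$ rectangles. By \eqref{strip}, any rectangle of the strip that contains $x$ lies between two of them, $R^-\subset R^+$, with $\mu(R^+)\le C\mu(R^-)+C/s$. By \eqref{var} and Chebyshev's inequality, with probability tending to one each of them with $\mu\ge(\log s)^5/s$ contains at least $2k$ $\I$-points.

By (A-5), a leaf at $x$ inside the strip then lies in the union of the marked rectangles with $\mu\le C(\log s)^5/s$. This is a nonrandom set of measure $O((\log s)^9/s)$. The crowded indices are independent of the data, and their expected number is at most $ms^2/T$. The expected number of crowded points in this set therefore tends to zero.

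\emph{Step 4: conclusion.} The construction in Lemma \ref{lem4} gives
\[
\E\sum_{t\ \mathrm{free}}\alpha_{A,t}(x)\ind{\varepsilon_t>v}\le1-F(v)+o(1)\le\epsilon+o(1).
\]
Together with Steps 2 and 3, this yields $\E[1-\hat F(g_0+v|x)]\le2\epsilon+o(1)$. By Markov's inequality,
\[
\PP\big(\hat q_T(x)>q_0(x)-1\big)\le\frac{2\epsilon}{1-\tau}+o(1)=\frac12+o(1).\qedhere
\]
\end{proof}

\begin{remark}
In both models, (a) shows that $\mu(I\times(-\infty,-K))/\mu(I\times\R)\to0$ as $I$ shrinks to $0$. Thus $\mu$ is not within constant factors of any product law. The bound on leaf diameters in SNS relies on such a comparison, taken from Davis and Nielsen (2020). It does not follow from \eqref{sns} and (A-2).
\end{remark}

\begin{thebibliography}{99}
\bibitem{atw} Athey, S., Tibshirani, J. and Wager, S. (2019). Generalized random forests. \emph{Ann. Statist.} 47, 1148--1178.
\bibitem{an} Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. \emph{Trans. Amer. Math. Soc.} 245, 493--501.
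\bibitem{bd} Biau, G. and Devroye, L. (2010). On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification. \emph{J. Multivariate Anal.} 101, 2499--2518.
\bibitem{bl} Bladt, M. and Lemvig, R. F. (2026). Consistency of honest decision trees and random forests. arXiv:2601.14991.
\bibitem{br} Breiman, L. (2001). Random forests. \emph{Machine Learning} 45, 5--32.
\bibitem{csw} Chetverikov, D., Shaikh, A. and Wilhelm, D. (2026). Inconsistency of deep random forests. arXiv:2612.06569.
\bibitem{dn} Davis, R. A. and Nielsen, M. S. (2020). Modeling of time series using random forests: theoretical developments. \emph{Electron. J. Statist.} 14, 3644--3671.
\bibitem{ho} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem{kb} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
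\bibitem{lj} Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. \emph{J. Amer. Statist. Assoc.} 101, 578--590.
\bibitem{me} Meinshausen, N. (2006). Quantile regression forests. \emph{J. Mach. Learn. Res.} 7, 983--999.
\bibitem{mt} Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.
\bibitem{nu} Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 309--318.
\bibitem{qyz} Qiu, R., Yao, F. and Yu, Z. (2026). Metric conformal prediction via the conditional expected local radius. arXiv:2610.31336.
\bibitem{sns} Shiraishi, H., Nakamura, T. and Shibuki, R. (2022). Time series quantile regression using random forests. arXiv:2211.02273. All statements about SNS refer to this preprint.
\bibitem{wa} Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113, 1228--1242.
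\bibitem{ww} Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
\bibitem{zlz} Zhang, S., Lu, Z. and Zheng, C. (2025). A simple and effective random forest modelling for nonlinear time series data. arXiv:2511.06544.
\end{thebibliography}

\end{document}
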